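# On open sets the Hellinger premeasures of a regular family converge to Jeffreys' prior at best quadratically

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doster identified Jeffreys' prior with a Hausdorff measure, which is a limit of premeasures as the mesh δ tends to 0. We study the error at positive δ. Let the family be continuously differentiable in quadratic mean with nonsingular Fisher information, and let U be a relatively compact parameter domain with Lipschitz boundary.

For the Hellinger distance, the error on U divided by δ² converges to a ball packing constant times the total squared curvature of the family. The limit is infinite if there is no square integrable curvature. This gives an asymptotic lower bound of order δ² for the relative error. Its constant depends only on the dimension and is attained by the multinomial family.

For the Kullback-Leibler distance, assumed to be of class C⁶ with the Fisher information as Hessian, we prove a similar formula, to which only the zeros of the skewness tensor contribute. If this tensor has no zero in the closure of U, the error is exactly 0 for all small δ.

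*Keywords:* Hausdorff premeasure, Jeffreys' prior, rate of convergence, Gauss map, ball packing, skewness tensor

*AMS classification numbers:* 28A78, 62B11, 52C17

## 1 Introduction

Let $P_\vartheta$, $\vartheta\in\Theta\subset\mathbb R^k$, be pairwise different probability measures with densities $p_\vartheta$ w.r.t. a σ-finite measure $\mu$. Put $\Phi(\vartheta):=\sqrt{p_\vartheta}\in L^2(\mu)$. We write $d(\vartheta,\vartheta'):=\|\Phi(\vartheta)-\Phi(\vartheta')\|_2$ for the Hellinger distance and $\mathcal K(\vartheta,\vartheta'):=\int p_\vartheta\ln(p_\vartheta/p_{\vartheta'})\,d\mu$ for the Kullback-Leibler distance. Let $I$ be the Fisher information and $\omega_k$ the volume of the unit ball. Doster [4, Theorem 3.3], building on Kirchheim's area formula [10], proved that

$$\mathcal H^{k,d}=\frac1{\omega_k}\sqrt{\det I}\;\lambda^k,\qquad \mathcal H^{\frac k2,\mathcal K}=\frac{2^{k/2}}{\omega_k}\sqrt{\det I}\;\lambda^k .$$

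The first identity holds for locally Lipschitz $\Phi$, and the second under differentiability conditions. Lê and Tuzhilin [11] later used Hausdorff measures to extend Jeffreys' prior to singular models.

These results concern the limit $\delta\to0$ of the premeasures $\mathcal H_\delta$, which are built from covering sets of diameter at most $\delta$. We ask how far they can be made quantitative. For continuously differentiable $\Phi$ and relatively compact open $U$ we show

$$\liminf_{\delta\to0}\frac{\mathcal H^{k,d}(U)-\mathcal H^{k,d}_\delta(U)}{\delta^2}\ \ge\ \frac{k\,\kappa_k}{8(k+2)}\,\mathcal H^{k,d}(U),$$

where $\kappa_k>0$ is a ball packing constant. The bound is sharp (Corollary 3.6). It comes from an exact formula for the limit, valid when $I$ is nonsingular and $U$ has Lipschitz boundary (Theorem 3.5). In this class of families the convergence can also be slower, along a sequence, than any prescribed rate (Example 3.8). A smooth Kullback-Leibler distance behaves differently: on compact sets where the skewness does not vanish, the premeasure equals the measure for small $\delta$. We do not treat merely Lipschitz $\Phi$, and for $k\ge2$ we estimate $\kappa_k$ but do not evaluate it.

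For smooth curves our Hellinger formula reduces to the classical comparison of arc and chord (cf. [6]). For $k\ge2$ we know of no earlier determination of the error, even for a Euclidean sphere. The closest work is the volume expansion of small extrinsic balls by Karp and Pinsky [9]. Its second order coefficient vanishes on the round 2-sphere, so it does not detect the effect studied here. Delaware [3] showed that a Euclidean set of finite Hausdorff measure is a countable union of sets on which measure and content agree. Hence our lower bound cannot hold for all Borel sets.

The characterization of a Sobolev space by a finite limit follows an idea of Bourgain, Brezis and Mironescu [2]. The passage from local estimates to a packing constant is modelled on quantization theory (cf. [7]). We carry it out for generalized distances in section 2 and prove the local estimates in section 3.

## 2 Hausdorff premeasures with respect to a generalized distance

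Let $\Theta\subset\mathbb R^k$ be open. Let $f:\Theta\times\Theta\to\mathbb R_+$ be continuous and vanish exactly on the diagonal. It need not be symmetric. Put $\operatorname{diam}_f(A):=\sup_{A\times A}f$, $\operatorname{diam}_f(\emptyset):=0$ and

$$\mathcal H^{\alpha,f}_\delta(E):=\inf\Big\{\sum_{i=1}^\infty\operatorname{diam}_f(A_i)^\alpha\ \Big|\ E\subset\bigcup_iA_i,\ \operatorname{diam}_f(A_i)\le\delta\Big\},\qquad\mathcal H^{\alpha,f}:=\sup_{\delta>0}\mathcal H^{\alpha,f}_\delta .$$

We assume that there is a continuous field $g$ of positive definite matrices whose norms $|y|_x:=\langle g(x)y,y\rangle^{1/2}$ satisfy

$$f(x',x'')/|x'-x''|_x\to1\qquad\text{as } x',x''\to x,\ x'\ne x''. \tag{1}$$

Let $m:=\sqrt{\det g}\,\lambda^k$. By [4, Corollary 2.3 and Proposition 2.7], $\mathcal H^{k,f}=2^k\omega_k^{-1}m$ on relatively compact Borel sets. We write $B(c,s):=\{x\mid |x-c|_c<s\}$, and $B_s$ for the Euclidean ball of radius $s$ about $0$.

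Fix a nonempty open set $U$ with compact closure $\overline U\subset\Theta$. The letter $C$ denotes constants depending on $f$ and $U$. All $o$- and $O$-terms refer to a radius tending to 0, and are uniform in the points and subsets of $\overline U$ that occur. By compactness, (1) is uniform on $\overline U$, and subsets of $\overline U$ with small $f$-diameter have small Euclidean diameter.

We use two facts from convex geometry (cf. [8]). A compact set $A\subset\mathbb R^k$ of Euclidean diameter at most $2s$ has volume at most $\omega_ks^k$, and among convex sets only balls give equality (isodiametric inequality). Moreover $\lambda^k(A)\le\lambda^k(\frac12(A-A))$ (Brunn-Minkowski inequality).

**Definition 2.1** *For Borel sets $A,E\subset\overline U$ and $r>0$, the radius of $A$, the gain of $A$ and the deficit of $E$ are*

$$\operatorname{rad}A:=\tfrac12\operatorname{diam}_f(A),\qquad G(A):=m(A)-\omega_k(\operatorname{rad}A)^k,\qquad\Delta_r(E):=m(E)-2^{-k}\omega_k\mathcal H^{k,f}_{2r}(E).$$

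The first two expressions are also used for compact sets near $\overline U$.

**Lemma 2.2** *$\Delta_r(E)$ is the supremum of $\sum_iG(A_i)$ over finite families of disjoint compact sets $A_i\subset E$ of radius at most $r$.*

**Proof:** Given such a family, apply $\mathcal H^{k,f}_{2r}\le\mathcal H^{k,f}$ to $E\setminus\bigcup A_i$ and add the $A_i$ as covering sets. This gives $\Delta_r(E)\ge\sum G(A_i)$.

Conversely, let sets $F_i\subset E$ of radius at most $r$ cover $E$. Taking closures does not change their radii. So there is a Borel partition $(E_i)$ of $E$ with $\operatorname{rad}E_i\le\operatorname{rad}F_i$, and $m(E)-\sum\omega_k(\operatorname{rad}F_i)^k\le\sum G(E_i)$. Now pass to finitely many $E_i$ and approximate them from inside by compact sets. ∘

**Lemma 2.3** *A compact set $A\subset\overline U$ of positive gain and small radius $s$ contains a point $c$ such that*

$$A\subset B(c,(1+o(1))s)\qquad\text{and}\qquad m(B(c,s)\setminus A)=o(s^k).$$

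**Proof:** Take $a\in A$ and identify $(\mathbb R^k,|\cdot|_a)$ with Euclidean space. By (1), the set $(A-a)/s$ has diameter at most $2+o(1)$. Its volume is at least $\omega_k-o(1)$. Along any sequence of such sets with $s\to0$, a subsequence of the convex hulls converges by Blaschke's selection theorem. The limit is a unit ball by the isodiametric inequality.

Hence $A$ lies in a $|\cdot|_a$-ball of radius $(1+o(1))s$ and fills it up to measure $o(s^k)$. In particular $A$ contains a point $c$ at distance $o(s)$ from the midpoint of this ball. ∘

We fix such a point for each $A$ and call it the *centre* of $A$. Since sets of positive gain are almost balls, a packing problem arises.

**Definition 2.4** *Let $\kappa_k$ be the supremum of $l^{-k}\sum_i\omega_kt_i^{k+2}$ over all $l>0$ and all finite families of disjoint open Euclidean balls in $(0,l)^k$ with radii $t_i\le1$.*

**Remark 2.5** Let $\beta_k$ be the maximal density of a packing of $\mathbb R^k$ by equal balls. Then

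$$\beta_k\le\kappa_k\le\min\{1,\tfrac e2(k+2)\beta_k\},$$

and in particular $\kappa_1=1$. Only the last bound needs an argument. Let $0<q<1$ and shrink the balls with $q^{j+1}<t_i\le q^j$ to radius $q^{j+1}$. Repeating them periodically shows that this class contributes at most $q^{2j-k}\beta_k$. Sum over $j\ge0$ and take $q^2=k/(k+2)$.

**Proposition 2.6** *Let $w\ge0$ be a bounded Borel function on $\overline U$ and $\nu$ a finite Borel measure on $\mathbb R^k$.*

*(a) Suppose that $w$ is continuous and that every compact $A\subset U$ of positive gain, with radius $s$ and centre $c$, satisfies*

$$G(A)\le\omega_ks^{k+2}(w(c)+o(1))+s^2\nu(B(c,2s)).$$

*Then $\limsup_{r\to0}r^{-2}\Delta_r(U)\le\kappa_k\int_{\overline U}w\,dm+C\nu(\mathbb R^k)$.*

*(b) Suppose that for all small $s$ and all $c\in U$ with $w(c)>0$ there is a compact set $A(c,s)\subset B(c,(1+o(1))s)$ with*

$$G(A(c,s))\ge\omega_ks^{k+2}(w(c)-o(1))-s^2\nu(B(c,2s)).$$

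*Then $\liminf_{r\to0}r^{-2}\Delta_r(U)\ge\kappa_k\int_Uw\,dm-C\nu(\mathbb R^k)$.*

*The constant $C$ does not depend on $w$ or $\nu$.*

**Proof:** Suppose that $c_i\in\overline U$, $s_i\le r$, and that the ellipsoids $B(c_i,2s_i)$ contain disjoint sets of measure at least $\frac12\omega_ks_i^k$. By comparison of volumes, for each $j\ge 0$ a point lies in at most $C$ of the ellipsoids with $2^{-j-1}r<s_i\le2^{-j}r$. Hence

$$\sum_is_i^k\le C,\qquad\sum_is_i^2\,\nu(B(c_i,2s_i))\le Cr^2\nu(\mathbb R^k). \tag{2}$$

Fix a small $\varepsilon>0$.

(a) Take a family $(A_i)$ as in lemma 2.2. We may assume that all gains are positive, so (2) holds for the radii $s_i$ and centres $c_i$. It remains to estimate $\sum\omega_ks_i^{k+2}w(c_i)$. The indices with $s_i<\varepsilon r$ contribute at most $C\varepsilon^2r^2\sup w$.

For the other indices the ellipsoids $B(c_i,(1-\varepsilon)s_i)$ are disjoint when $r$ is small. Indeed, a common point of two of them would give $m(B(c_i,s_i)\cap B(c_j,s_j))\ge(\varepsilon^2r)^k/C$. But this measure is $o(r^k)$ by lemma 2.3, since $A_i\cap A_j=\emptyset$.

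Disjoint Euclidean balls of radii $t_i\le r$ with midpoints in a cube of side $l$ satisfy $\sum\omega_kt_i^{k+2}\le\kappa_kr^2(l+2r)^k$. Covering a compact set $W$ by finitely many cubes, we obtain

$$\sum\omega_kt_i^{k+2}\le r^2(\kappa_k\lambda^k(W)+o(1)) \tag{3}$$

for such balls with midpoints in $W$.

Cut $\overline U$ by a fine grid into compact pieces $W_j$ which overlap in null sets. We arrange that on $W_j$ the oscillation of $w$ is at most $\varepsilon$ and all norms $|\cdot|_x$ are within a factor $1+\varepsilon$ of one Euclidean norm $|\cdot|_{(j)}$. Apply (3) in this norm to the balls of radii $\frac{1-\varepsilon}{1+\varepsilon}s_i$ about the points $c_i\in W_j$. This gives

$$\sum_{s_i\ge\varepsilon r}\omega_ks_i^{k+2}w(c_i)\le r^2\Big((1+C\varepsilon)\kappa_k\int_{\overline U}(w+\varepsilon)\,dm+o(1)\Big).$$

Let $r\to0$ and then $\varepsilon\to0$.

(b) Choose finitely many disjoint closed cubes $W_j\subset U$ with $m(U\setminus\bigcup W_j)<\varepsilon$, and norms $|\cdot|_{(j)}$ as above. By definition 2.4 there is a periodic packing by $|\cdot|_{(j)}$-balls, with midpoints $c_i$ and radii $t_i\le r$, for which $\sum\omega_kt_i^{k+2}$ is at least $(\kappa_k-\varepsilon)r^2$ per unit of $|\cdot|_{(j)}$-volume. Averaging over its translates, we find one with

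$$\sum_{c_i\in W_j}\omega_kt_i^{k+2}w(c_i)\ge(1+\varepsilon)^{-k}(\kappa_k-\varepsilon)\,r^2\int_{W_j}w\,dm .$$

For each $j$ keep the balls with $c_i\in W_j$ and $w(c_i)>0$. For small $r$ all these balls are disjoint and lie in $U$. Put $s_i:=t_i/(1+\varepsilon)^2$. Then $A(c_i,s_i)$ and $B(c_i,s_i)$ lie in the $i$-th ball, and $\operatorname{rad}A(c_i,s_i)\le r$ by (1). Apply lemma 2.2 and (2), and let $r\to0$ and then $\varepsilon\to0$. ∘

## 3 The second order area formula for the Hellinger and Kullback-Leibler distances

We return to the family of section 1, with $\Theta$ open and $U$ as in section 2. We use the following regularity conditions.

**R1:** $\Phi:\Theta\to L^2(\mu)$ is continuously differentiable and $I=4D\Phi^*D\Phi$ is everywhere nonsingular.

**R2:** R1 holds, $\mathcal K$ is finite and of class $C^6$ on $\Theta\times\Theta$, and $2\mathcal K(\vartheta,\vartheta+h)=\langle I(\vartheta)h,h\rangle+o(|h|^2)$ as $h\to0$, for each $\vartheta$.

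**Remark:** The expansion in R2 holds under Doster's condition C2 [4, Proposition 3.1]. Under R1, section 2 applies to $f=d$ and $g=I/4$. Under R2, it applies to $f=\sqrt{2\mathcal K}$ and $g=I$.

Under R1 the *Gauss map*

$$\tau:=\frac{\partial_1\Phi\wedge\dots\wedge\partial_k\Phi}{|\partial_1\Phi\wedge\dots\wedge\partial_k\Phi|}$$

is a continuous map into the Hilbert space $\Lambda:=\bigwedge^kL^2(\mu)$. For a Hilbert space valued map $v$, let $|Dv|$ be the Hilbert-Schmidt norm of its derivative, and put $|\nabla v|^2:=\sum g^{ij}\langle\partial_iv,\partial_jv\rangle$ with $g=I/4$. We set $\int_U|\nabla\tau|^2:=\infty$ if $\tau\notin W^{1,2}(U;\Lambda)$. If $\Phi$ is $C^2$, then $|\nabla\tau|$ is the norm of the second fundamental form of $\Phi$. The facts about $W^{1,2}$ that we use (Poincaré's inequality, smooth approximation, extension from Lipschitz domains) follow from the scalar case by taking coordinates.

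Under R2 we define a cubic form $T_\vartheta$ by Taylor expansion of an odd function of $h$:

$$\mathcal K(\vartheta+\tfrac h2,\vartheta-\tfrac h2)-\mathcal K(\vartheta-\tfrac h2,\vartheta+\tfrac h2)=\tfrac16T_\vartheta(h)+O(|h|^5). \tag{4}$$

Let $\|T_\vartheta\|$ be the mean of $|T_\vartheta|$ over the unit sphere in an $I(\vartheta)$-orthonormal basis. In a chart $x$ centred at $\vartheta$ in which the Fisher matrix is $\mathrm{id}+O(|x|^2)$, put

$$\Gamma(\vartheta):=-\sum_{i,j}\frac{\partial^4\mathcal K}{\partial x_i\partial x_j\partial x_i'\partial x_j'}(0,0).$$

This is the contraction of the Levi-Civita Hessian applied to each argument of $\mathcal K$. So $\Gamma$ is well defined and continuous. Tensors obtained in this way from a divergence were studied by Eguchi [5]. When differentiation under the integral is permitted, $T_\vartheta(h)=\int(\partial_h\ln p_\vartheta)^3\,dP_\vartheta$ is the skewness tensor (cf. [1]), and $\Gamma=\sum_{i,j}\int\partial_{ij}p\;\partial_{ij}\ln p\,d\mu$ in the above chart.

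We will show that the error term has density proportional to $|\nabla\tau|^2$ for the Hellinger distance, and to $\Gamma_+1_{\{T=0\}}$ for the Kullback-Leibler distance, where $\Gamma_+:=\max(\Gamma,0)$.

We begin by constructing sets of large gain in a $C^1$ graph. For a Hilbert space valued $v\in L^2(B_s)$ with even part $v_e$, odd part $v_o$ and mean $\bar v$, put

$$Q(v):=\frac12\int_{B_s}|v_o|^2+\frac13\int_{B_s}|v_e-\bar v|^2 .$$

This quadratic form lies between $\frac13\int_{B_s}|v-\bar v|^2$ and $\frac12\int_{B_s}|v-\bar v|^2$.

**Lemma 3.1** *There are $\eta_0,C_0>0$, depending only on $k$, with the following property. Let $u$ be a $C^1$ map from $\overline{B_s}$ to a Hilbert space, with $|Du|\le\eta\le\eta_0$. Let $\tau$ and $\tau_0$ be the Gauss maps of $x\mapsto(x,u(x))$ and $x\mapsto(x,0)$. Then the graph of $u$ contains a compact set of diameter at most $2s$ whose $k$-dimensional volume is at least*

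$$\omega_ks^k+Q(\tau)-C_0\,\eta\int_{B_s}|\tau-\tau_0|^2 .$$

**Proof:** By scaling let $s=1$, and write $B:=B_1$. Constants in this proof depend only on $k$. We take the part of the graph over

$$A:=\{x\in\overline B\mid |x|^2+(1-\eta^2)^{-1}|u_o(x)|^2\le1\}.$$

Since $u_e$ is even and $\eta$-Lipschitz,

$$|u(x)-u(x')|\le\eta|x+x'|+|u_o(x)|+|u_o(x')|.$$

Using $(\eta a+b)^2\le a^2+b^2/(1-\eta^2)$, we get for $x,x'\in A$

$$|x-x'|^2+|u(x)-u(x')|^2\le|x-x'|^2+|x+x'|^2+2\,\frac{|u_o(x)|^2+|u_o(x')|^2}{1-\eta^2}\le4 .$$

This is the bound on the diameter.

Let $|y|=1$ and $b:=|u_o(y)|\le\eta$. If $0\le t\le1$ and $(1-t)y\notin A$, then

$$(1-\eta^2)\,t(2-t)<(b+\eta t)^2\le b^2+3\eta^2t .$$

For small $\eta_0$ this gives first $t\le2\eta^2$ and then $t\le(\frac12+C\eta^2)b^2$. Therefore $\lambda^k(B\setminus A)\le(\frac12+C\eta^2)\int_{\partial B}|u_o|^2$. The volume element of the graph lies between $1+(\frac12-C\eta^2)|Du|^2$ and $1+C\eta^2$. So the volume over $A$ is at least

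$$\omega_k+\Big(\frac12-C\eta^2\Big)\int_B|Du|^2-\Big(\frac12+C\eta^2\Big)\int_{\partial B}|u_o|^2. \tag{5}$$

Let $L$ be the mean of $Du$ over $B$ and $z(x):=u_o(x)-Lx$. Then $z$ is odd and $\int_{\partial B}x_iz=\int_B\partial_iz=0$. So on $\partial B$ it contains only spherical harmonics of degree at least 3 (for $k=1$ it vanishes there). A homogeneous harmonic polynomial $h$ of degree $j$ satisfies $\int_B|Dh|^2=j\int_{\partial B}|h|^2$. Hence Dirichlet's principle gives $\int_{\partial B}|z|^2\le\frac13\int_B|Dz|^2$. Since $\int_{\partial B}|Lx|^2=\int_B|L|^2$, we obtain

$$\int_{\partial B}|u_o|^2\le\int_B|Du_o|^2-\frac23\int_B|Du_o-L|^2 .$$

The odd and even parts of $Du$ are $Du_e$ and $Du_o$. Thus (5) is at least $\omega_k+Q(Du)-C\eta^2\int_B|Du|^2$.

Finally, expanding the exterior product gives $|\tau-\tau_0-\iota(Du)|\le C\eta|Du|$, where $\iota(M):=\sum_ie_1\wedge\dots\wedge Me_i\wedge\dots\wedge e_k$ is a linear isometry. So $|Du|\le2|\tau-\tau_0|$ and $|Q(\tau)-Q(Du)|\le C\eta\int_B|Du|^2$, and the lemma follows. ∘

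For a Hilbert space valued map $v$ we write

$$V(v;c,s):=\min_z\int_{B(c,s)}|v-z|^2dm=\frac1{2m(B(c,s))}\iint_{B(c,s)^2}|v(x)-v(y)|^2\,m(dx)\,m(dy). \tag{6}$$

**Proposition 3.2** *Assume R1 and let $f=d$.*

*(i) For $c\in\overline U$ and small $s$ there is a compact set $A(c,s)\subset B(c,(1+o(1))s)$ of radius at most $s$ with*

$$G(A(c,s))\ge\tfrac14V(\tau;c,s/2)-o(1)\,V(\tau;c,2s).$$

*Now let $0<\varepsilon<1$, $\sigma\in C^1(\mathbb R^k;\Lambda)$ and $\zeta\in W^{1,2}(\mathbb R^k;\Lambda)$. Put $w:=|\nabla\sigma|^2/(2(k+2))$ and $\nu:=|D\zeta|^2\lambda^k$.*

*(ii) If $\tau=\sigma+\zeta$ in a neighbourhood of $\overline U$, then*

$$G(A(c,s))\ge\omega_ks^{k+2}\big((1-\varepsilon)w(c)-o(1)\big)-C\varepsilon^{-1}s^2\nu(B(c,2s)).$$

*(iii) If $\tau=\sigma+\zeta$ on $U$, then every compact $A\subset U$ of positive gain, with small radius $s$ and centre $c$, satisfies*

$$G(A)\le\omega_ks^{k+2}\big((1+C\varepsilon)w(c)+o(1)\big)+C\varepsilon^{-k-1}s^2\nu(B(c,2s)).$$

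*The constants $C$ are independent of $\varepsilon,\sigma,\zeta$. The $o$-terms and the range of $s$ may depend on them.*

**Proof:** For $a\in B(c,2s)$ let $\pi_a$ be the orthogonal projection onto $D\Phi(a)\mathbb R^k$, which we identify with Euclidean $\mathbb R^k$. Put $\chi:=\pi_a(\Phi-\Phi(c))$. By uniform continuity of $D\Phi$, the derivative $D\chi$ on $B(c,2s)$ differs by $o(1)$ from a fixed linear isometry of $(\mathbb R^k,|\cdot|_c)$ onto this plane. Hence $\chi$ is a $(1+o(1))$-bi-Lipschitz chart on $B(c,2s)$ whose image contains $\overline{B_s}$. In this chart $\Phi-\Phi(c)$ is the graph of a map $u$ with $|Du|=o(1)$, and $m$ has density $1+o(1)$. We also note Poincaré's inequality

$$V(\zeta;c,2s)\le Cs^2\nu(B(c,2s)). \tag{7}$$

By (6) we can choose $a$ with $\int_{B(c,2s)}|\tau-\tau(a)|^2dm\le2V(\tau;c,2s)$. Lemma 3.1 then gives a set $A(c,s)\subset\chi^{-1}(\overline{B_s})$ of radius at most $s$ with

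$$G(A(c,s))\ge Q(\tau\circ\chi^{-1})-o(1)\,V(\tau;c,2s). \tag{8}$$

Since $\chi(B(c,s/2))\subset B_s$, this proves (i).

For (ii), we have $\sigma\circ\chi^{-1}(x)=\sigma(c)+Mx+o(s)$ on $B_s$, with a linear map $M$ of norm $|M|=|\nabla\sigma(c)|$. As $\int_{B_s}|Mx|^2=\omega_ks^{k+2}|M|^2/(k+2)$, it follows that

$$Q(\sigma\circ\chi^{-1})=\omega_ks^{k+2}(w(c)+o(1)).$$

Moreover

$$Q(\tau\circ\chi^{-1})\ge(1-\varepsilon)Q(\sigma\circ\chi^{-1})-\varepsilon^{-1}V(\zeta;c,2s)$$

and $V(\tau;c,2s)\le2V(\zeta;c,2s)+O(s^{k+2})$. Insert these estimates and (7) in (8).

For (iii) we use the chart $\chi$ belonging to a point $a\in A$. The Jacobian of $\chi$ w.r.t. $m$ is $\langle\tau,\tau(a)\rangle=1-\frac12|\tau-\tau(a)|^2$. The set $\chi(A)$ has diameter at most $2s$, because $\pi_a$ is a contraction. So the isodiametric inequality yields

$$G(A)\le\frac12\int_A|\tau-\tau(a)|^2dm\le\frac{1+\varepsilon}2\int_A|\sigma-\sigma(a)|^2dm+\frac1\varepsilon\int_A|\zeta-\zeta(a)|^2dm .$$

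By lemma 2.3, the set $A\cap B(c,\varepsilon s)$ has measure at least $\frac12\omega_k(\varepsilon s)^k$ for small $s$. By (6) it contains a point $a$ for which the last integral is at most $C\varepsilon^{-k}V(\zeta;c,2s)$. For this $a$, lemma 2.3 and the linearization of $\sigma$ at $c$ give

$$\int_A|\sigma-\sigma(a)|^2dm\le\omega_ks^{k+2}\Big(\Big(\frac1{k+2}+\varepsilon^2\Big)|\nabla\sigma(c)|^2+o(1)\Big).$$

Together with (7) this proves (iii). ∘

The next lemma shows that a small deficit forces regularity of the Gauss map. For $v\in L^2(\mathbb R^k)$ put

$$M_v(t):=t^{-k}\int_{B_t}\|v(\cdot+h)-v\|_{L^2}^2\,dh .$$

**Lemma 3.3** *Assume R1 and let $f=d$. For $\varphi\in C_c^\infty(U)$ with $0\le\varphi\le1$ there are $n\in\mathbb N$ and $C_\varphi>0$ such that, for small $t$,*

$$M_{\varphi\tau}(t)\le C_\varphi\big(\Delta_{nt}(U)+t^2\big).$$

*In particular, $\liminf_{r\to0}r^{-2}\Delta_r(U)<\infty$ implies $\tau\in W^{1,2}_{loc}(U;\Lambda)$.*

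**Proof:** Here constants may depend on $\varphi$. Choose $n$ such that

$$c+B_{2r/n}\subset B(c,r/2)\subset B(c,2r)\subset c+B_{nr/2}\qquad(c\in\overline U,\ r>0). \tag{9}$$

Let $c$ run through the points of $\operatorname{supp}\varphi$ in a translate of $nr\mathbb Z^k$. For small $r$ the sets $A(c,r)$ are disjoint subsets of $U$. Apply lemma 2.2 to those of positive gain, use proposition 3.2(i), and integrate over the translates. We get

$$\int\varphi(c)^2\Big(\tfrac14V(\tau;c,r/2)-o(1)V(\tau;c,2r)\Big)dc\le(nr)^k\Delta_r(U).$$

Put $v:=\varphi\tau$. On $B(c,2r)$ we have $|v-\varphi(c)\tau|\le Cr$, and $\sqrt V$ is a seminorm. Hence

$$\int_UV(v;c,r/2)\,dc\le Cr^k(\Delta_r(U)+r^2)+o(1)\int_UV(v;c,2r)\,dc .$$

By (6), (9) and Fubini's theorem, the left side is at least $r^kM_v(r/n)/C$, and the last integral is at most $Cr^kM_v(nr)$. Splitting a translation into $n^2$ equal steps shows $M_v(nr)\le n^4M_v(r/n)$. So the last term can be absorbed, which proves the inequality with $t=r/n$.

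By Plancherel's theorem and Fatou's lemma, $\int|\xi|^2|\hat v(\xi)|^2d\xi\le C\liminf_{t\to0}t^{-2}M_v(t)$. This gives the second assertion. ∘

We turn to the local estimates for the Kullback-Leibler distance.

**Proposition 3.4** *Assume R2 and let $f=\sqrt{2\mathcal K}$.*

*(i) If a compact set $A\subset\overline U$ has positive gain, small radius $s$ and centre $c$, then $\|T\|\le Cs$ on $A$ and*

$$G(A)\le\omega_ks^{k+2}\Big(\frac{\Gamma(c)}{2(k+2)}+o(1)\Big).$$

*(ii) If $T$ and its first derivatives vanish at $c\in\overline U$, then for small $s$ there is a compact set $A(c,s)\subset B(c,(1+o(1))s)$ with*

$$G(A(c,s))\ge\omega_ks^{k+2}\Big(\frac{\Gamma(c)}{2(k+2)}-o(1)\Big).$$

**Proof:** Let $J(\vartheta,\vartheta')$ and $N(\vartheta,\vartheta')$ be the sum and the difference of $\mathcal K(\vartheta,\vartheta')$ and $\mathcal K(\vartheta',\vartheta)$. Then $\operatorname{diam}_f(A)^2=\sup_{A\times A}(J+|N|)$.

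We first construct a chart at $c$. Take an $I(c)$-orthonormal basis $(e_i)$ and put

$$S(\vartheta,\vartheta'):=\tfrac12\big(J(\vartheta,c)+J(\vartheta',c)-J(\vartheta,\vartheta')\big),\qquad x_i(\vartheta):=\frac{d}{dt}\Big|_{t=0}S(\vartheta,c+te_i).$$

The quadratic Taylor polynomial of $S$ at $(c,c)$ is $\langle I(c)(\vartheta-c),\vartheta'-c\rangle$. So $x$ is a $C^5$ chart centred at $c$, with bounds uniform in $c\in\overline U$, and $Dx(c)$ maps $(e_i)$ to the standard basis.

In this chart $S$ is symmetric, $S(x,0)=0$ and $\partial_{x_i'}S(x,0)=x_i$. Hence every monomial in the Taylor expansion of $S-\langle x,x'\rangle$ has degree at least two in each argument. The term of degree four is $\frac14R(x,x,x',x')$, where

$$R_{ijab}:=\partial_{x_i}\partial_{x_j}\partial_{x_a'}\partial_{x_b'}S(0,0).$$

Since $J(x,x')=S(x,x)+S(x',x')-2S(x,x')$, we obtain for $|x|,|x'|\le2s$

$$J(x,x')=|x-x'|^2+\tfrac14R(x-x',x+x',x-x',x+x')+O(s^5). \tag{10}$$

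The second derivatives of the Taylor remainder are $O(s^3)$. So the Fisher matrix in this chart is $\delta_{ij}+R(e_i,x,e_j,x)+O(|x|^3)$. Therefore $\Gamma(c)=\sum R_{ijij}$, and $m$ has density $1+q(x)+O(|x|^3)$, where

$$q(x):=\tfrac12\sum_iR(e_i,x,e_i,x),\qquad\int_{B_s}q=\omega_ks^{k+2}\frac{\Gamma(c)}{2(k+2)}. \tag{11}$$

From now on sets and Lebesgue measure refer to this chart.

(i) By (4), $N(x,x')=\frac16T_c(x-x')+O(s^4)$ on $A\times A$. With (10), every $y\in\frac12(A-A)$ therefore satisfies

$$|y|^2+\tfrac13|T_c(y)|\le s^2+Cs^4 .$$

In the direction of a unit vector $e$ this gives $|y|\le s(1-\frac16|T_c(e)|s+Cs^2)$. By polar coordinates and the Brunn-Minkowski inequality,

$$\omega_ks^k<m(A)\le\omega_ks^k\Big(1-\frac k6\|T_c\|s+Cs^2\Big).$$

Thus $\|T_c\|\le Cs$. Since $T$ is locally Lipschitz, $\|T\|\le Cs$ on $A$.

By lemma 2.3, $A\subset B_{(1+o(1))s}$ and $\lambda^k(A\,\triangle\,B_s)=o(s^k)$. If $x,x'\in A$ and $|x-x'|\ge2s$, the parallelogram law gives $|x+x'|=o(s)$, and then (10) gives $|x-x'|^2\le4s^2+o(s^4)$. By the isodiametric inequality, $\lambda^k(A)\le\omega_ks^k+o(s^{k+2})$. Also $\int_Aq=\int_{B_s}q+o(s^{k+2})$. Now (11) gives the bound on $G(A)$.

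(ii) Take $A(c,s):=\overline{B_s}$. On this ball $T=O(s^2)$, so $N=O(s^5)$ by (4). For small $s$ the term with $R$ in (10) is at most $|x+x'|^2$. Hence $J+|N|\le4s^2+Cs^5$, and the radius of $A(c,s)$ is at most $s(1+Cs^3)$. The claim follows from (11). ∘

We can now prove the main result.

**Theorem 3.5** *Let $U$ be open with Lipschitz boundary and compact closure in $\Theta$.*

*(a) If R1 holds, then*

$$\lim_{\delta\to0}\frac{\mathcal H^{k,d}(U)-\mathcal H_\delta^{k,d}(U)}{\delta^2}=\frac{\kappa_k}{8(k+2)}\int_U|\nabla\tau|^2\,d\mathcal H^{k,d}.$$

*In particular the limit is finite if and only if $\tau\in W^{1,2}(U;\Lambda)$. The corresponding lower bound for the limit inferior needs no assumption on $\partial U$.*

*(b) If R2 holds, then*

$$\lim_{\delta\to0}\frac{\mathcal H^{\frac k2,\mathcal K}(U)-\mathcal H_\delta^{\frac k2,\mathcal K}(U)}{\delta}=\frac{\kappa_k}{4(k+2)}\int_{U\cap\{T=0\}}\Gamma_+\,d\mathcal H^{\frac k2,\mathcal K}.$$

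*(c) If R2 holds and $T_\vartheta\ne0$ for all $\vartheta\in\overline U$, then there is a $\delta_0>0$ such that $\mathcal H_\delta^{\frac k2,\mathcal K}(E)=\mathcal H^{\frac k2,\mathcal K}(E)$ for all $\delta\le\delta_0$ and all Borel sets $E\subset\overline U$.*

**Proof:** (a) Here $r=\delta/2$, and we have to show

$$r^{-2}\Delta_r(U)\to\frac{\kappa_k}{2(k+2)}\int_U|\nabla\tau|^2dm .$$

For the lower bound we may assume that the limit inferior is finite. Then $\tau\in W^{1,2}_{loc}(U;\Lambda)$ by lemma 3.3. Let $U'$ be open with $\overline{U'}\subset U$, and take $\varphi\in C_c^\infty(U)$ equal to 1 near $\overline{U'}$. Write $\varphi\tau=\sigma+\zeta$ with $\sigma$ smooth and $\zeta$ small in $W^{1,2}$. By lemma 2.2, $\Delta_r(U)\ge\Delta_r(U')$. Propositions 3.2(ii) and 2.6(b), applied to $U'$, give

$$\liminf_{r\to0}r^{-2}\Delta_r(U)\ge\frac{(1-\varepsilon)\kappa_k}{2(k+2)}\int_{U'}|\nabla\sigma|^2dm-C\varepsilon^{-1}\|D\zeta\|_{L^2}^2 .$$

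Let first $\zeta\to0$ in $W^{1,2}$, then $\varepsilon\to0$, and finally $U'\uparrow U$.

For the upper bound we may assume $\tau\in W^{1,2}(U;\Lambda)$. Extend $\tau|_U$ to an element of $W^{1,2}(\mathbb R^k;\Lambda)$ and decompose the extension as $\sigma+\zeta$ in the same way. Since $m(\partial U)=0$, propositions 3.2(iii) and 2.6(a) give

$$\limsup_{r\to0}r^{-2}\Delta_r(U)\le\frac{(1+C\varepsilon)\kappa_k}{2(k+2)}\int_U|\nabla\sigma|^2dm+C\varepsilon^{-k-1}\|D\zeta\|_{L^2}^2 .$$

Again let $\zeta\to0$ and then $\varepsilon\to0$.

(b) With $f=\sqrt{2\mathcal K}$ and $r^2=\delta/2$ we have $\mathcal H_\delta^{\frac k2,\mathcal K}=2^{-k/2}\mathcal H_{2r}^{k,f}$. Put $w_0:=\Gamma_+/(2(k+2))$. We have to show

$$r^{-2}\Delta_r(U)\to\kappa_k\int_{U\cap\{T=0\}}w_0\,dm .$$

For $t>0$ let $\varphi_t:\overline U\to[0,1]$ be continuous, equal to 1 on $\{\|T\|\le t\}$ and equal to 0 on $\{\|T\|\ge2t\}$. By proposition 3.4(i), proposition 2.6(a) applies with $w=\varphi_tw_0$ and $\nu=0$. Letting $t\to0$ gives the upper bound.

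Let $Z$ be the set where $T$ and its first derivatives vanish. It contains all Lebesgue density points of $\{T=0\}$, so the two sets differ by a null set. By proposition 3.4(ii), proposition 2.6(b) applies with $w=1_Zw_0$ and $\nu=0$. This gives the lower bound.

(c) The function $\|T\|$ has a positive minimum on $\overline U$. By proposition 3.4(i), no compact subset of $\overline U$ of small radius has positive gain. Lemma 2.2 gives $\Delta_r(E)=0$ for all $E$ and all small $r$. ∘

The Hellinger error term cannot vanish, because $\Phi$ takes its values in a sphere.

**Corollary 3.6** *Let $\Phi$ be continuously differentiable, and let $U$ be open with compact closure in $\Theta$. Then*

$$\liminf_{\delta\to0}\frac{\mathcal H^{k,d}(U)-\mathcal H_\delta^{k,d}(U)}{\delta^2}\ge\frac{k\,\kappa_k}{8(k+2)}\,\mathcal H^{k,d}(U).$$

*If R1 holds and $U$ is nonempty and connected with Lipschitz boundary, then equality holds if and only if the functions $\sqrt{p_\vartheta}$, $\vartheta\in U$, span a space of dimension $k+1$. This is the case for the multinomial family of all positive probability vectors on $k+1$ points.*

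**Proof:** Assume first R1. By theorem 3.5(a) we may suppose $\tau\in W^{1,2}(U;\Lambda)$. Let $i_y$ denote interior multiplication by $y$. Since $\|\Phi\|_2=1$, the vector $\Phi$ is orthogonal to the tangent plane, so $i_\Phi\tau=0$. Differentiating in a direction $h$ gives $i_\Phi\partial_h\tau=-i_{\partial_h\Phi}\tau$, which has norm $|h|_\vartheta$. Also $\Phi\wedge\partial_h\tau=\partial_h(\Phi\wedge\tau)$. The identity $|\xi|^2=|i_\Phi\xi|^2+|\Phi\wedge\xi|^2$ for $\xi\in\Lambda$ now yields

$$|\nabla\tau|^2=k+|\nabla(\Phi\wedge\tau)|^2\quad\text{a.e.}$$

This proves the inequality under R1.

For connected $U$, equality forces the $(k+1)$-vector $\Phi\wedge\tau$ to be constant. Then $\Phi(U)$ spans the corresponding $(k+1)$-plane. Conversely, if the span has dimension $k+1$, then $\Phi\wedge\tau$ is a continuous unit vector in a line, hence constant. So $\tau=i_\Phi(\Phi\wedge\tau)$ is $C^1$ with $|\nabla\tau|^2=k$, and theorem 3.5(a) gives equality.

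If $I$ is singular somewhere, exhaust $U\cap\{\det I>0\}$ by relatively compact open subsets $U'$, and use

$$\mathcal H_\delta^{k,d}(U)\le\mathcal H_\delta^{k,d}(U')+\mathcal H^{k,d}(U\setminus U').$$

The set $\{\det I=0\}$ is $\mathcal H^{k,d}$-null by [4, Theorem 3.3(a)], so the inequality follows from the first case. ∘

**Example 3.7** In the multinomial family with $k\ge2$, every centred function of the outcome is a score. Some outcome has probability less than $\frac12$, and its centred indicator has nonzero third moment. So $T$ has no zero. On a compact set the Kullback-Leibler premeasures are thus exact for small $\delta$, whereas the relative Hellinger error on a relatively compact Lipschitz domain is asymptotic to $k\kappa_k\delta^2/(8(k+2))$.

Theorem 3.5(c) also applies to the curved normal family $N(\vartheta,\vartheta^2)$, $\vartheta>0$, where $T_\vartheta(h)=14h^3/\vartheta^3$.

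For the Cauchy location family, $\mathcal K=\ln(1+(\vartheta-\vartheta')^2/4)$. Here $I=\frac12$, $T=0$ and $\Gamma=3$. So the relative Kullback-Leibler error on a bounded interval is asymptotic to $\delta/4$, and the hypothesis on $T$ in theorem 3.5(c) cannot be dropped.

**Example 3.8** Condition R1 gives no upper bound for the rate. Let $\Theta=(0,1)^k$, let $U$ be as in section 2, and let $\psi:(0,1)\to(0,\infty)$ be increasing with $\psi(0+)=0$. We construct a family on $k+2$ points which satisfies R1 and whose Hellinger error on $U$ is not $O(\psi(\delta))$.

Fix $\varphi\ne0$ as in lemma 3.3, and regard $b\in C[0,1]$ as a function of $\vartheta_1$. For fixed $t$ and $b=\cos(j\vartheta_1)$, the Riemann-Lebesgue lemma gives $M_{\varphi b}(t)\to\omega_k\|\varphi\|_{L^2}^2$ as $j\to\infty$. So the continuous seminorms $b\mapsto M_{\varphi b}(t)^{1/2}$ have norms bounded below independently of $t$. By the uniform boundedness principle there is a $b\in C[0,1]$ with

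$$\limsup_{t\to0}\frac{M_{\varphi b}(t)}{\psi(\sqrt t)+t}=\infty .$$

Let $h$ be a strictly positive primitive of $b$, and put

$$F(\vartheta):=(1,\vartheta_1,\dots,\vartheta_k,h(\vartheta_1)),\qquad\Phi:=F/|F|.$$

This family satisfies R1. The vector $\Phi\wedge\tau$ is a positive multiple of $F\wedge\partial_1F\wedge\dots\wedge\partial_kF$, two of whose coordinates are $1$ and $\pm b(\vartheta_1)$. So $\pm b$ is a quotient of two coordinates of $\Phi\wedge\tau$, with denominator bounded away from 0. With lemma 3.3 we obtain

$$M_{\varphi b}(t)\le C\big(M_{\varphi\tau}(t)+t^2\big)\le C\big(\Delta_{nt}(U)+t^2\big).$$

Since $\psi(2nt)\le\psi(\sqrt t)$ for small $t$, the quotient $\Delta_r(U)/\psi(2r)$ is unbounded as $r\to0$.
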